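# A SHORT PROOF OF THE DISTILLED PICASSO GUARANTEE VIA THE BINOMIAL THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the sample complexity guarantee of Canal et al. for Distilled PICASSO, which uses noisy paired comparisons to decide which of $K$ subspaces contains an unknown point. The proof needs no concentration inequality. We write down the probability that an incorrect subspace scores at least as well as the correct one, exchange the two success probabilities in one factor of each term, and sum by the binomial theorem. This yields the full guarantee, with a smaller constant.

***Index Terms*—** Paired comparisons, union of subspaces, sample complexity, binomial theorem, PICASSO

## 1. INTRODUCTION

Search and recommendation systems often need to locate a target $\boldsymbol{w}$ by asking which of two items is nearer to it. This task has been studied extensively for items in a common Euclidean space [1–3]. Canal et al. [4] consider items spread over $K$ known subspaces, where one must first find the subspace containing $\boldsymbol{w}$. Their main theorem states that the Distilled PICASSO algorithm does so with probability at least $1-\delta$ from $O(K\log\frac{K}{\delta})$ comparisons, with an explicit constant.

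The underlying problem is the classical one of selecting the best of several binomial populations [5]. The proof in [4] applies Hoeffding's inequality [6] to the score of each subspace. A shorter argument from the bandit literature applies it to the difference of two scores [7]. One can also use the Chernoff–Bhattacharyya bound [8–10], followed by a second inequality that expresses this bound in terms of the gap between the success probabilities.

Our contribution is a proof in which these tools are replaced by the observation that

$$p^a q^b\le q^a p^b \qquad\text{for } 0\le q\le p \text{ and integers } 0\le a\le b. \tag{1}$$

Indeed, (1) is the inequality $q^{b-a}\le p^{b-a}$ multiplied by $(pq)^a$, where $0^0=1$. Section 2 contains the complete proof, and Section 3 compares it with the earlier arguments.

## 2. THE DISTILLED PICASSO GUARANTEE

We recall the model and algorithm of [4] before stating and proving the theorem.

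### 2.1. Probability model

Each item $\boldsymbol{x}$ belongs to one of $K\ge2$ subspaces $S_1,\dots,S_K$, whose index is denoted $\sigma(\boldsymbol{x})$. The target lies in $S_{i^*}$. A query $(\boldsymbol{x},\boldsymbol{x}')$ returns $Y=0$ if $\boldsymbol{x}$ is judged nearer to the target, and $Y=1$ otherwise. The algorithm only compares items from different subspaces, for which

$$P\big(Y(\boldsymbol{x},\boldsymbol{x}')=0\big)=\begin{cases}1-\rho, & \sigma(\boldsymbol{x})=i^*,\\ \rho, & \sigma(\boldsymbol{x}')=i^*,\\ \frac12, & \text{otherwise.}\end{cases} \tag{2}$$

We assume that $0\le\rho<\frac12$ and that separate queries are drawn and answered independently. Both assumptions are implicit in [4] and are used in the proof given there.

### 2.2. Algorithm overview

Distilled PICASSO gives each subspace $S_i$ a batch of $T$ queries. In each query, the first item is drawn from $S_i$, and the second is drawn from an opponent chosen uniformly among the other $K-1$ subspaces. The score $N_i$ counts the responses $Y=0$ in this batch, so that $N_i=T\,r[i]$ in the notation of [4]. The output is an index of largest score, with ties broken arbitrarily.

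### 2.3. Sample complexity

The following statement contains [4, Theorem 2.1].

**Theorem 2.1.** *Let $\Delta=\frac{K}{K-1}\left(\frac12-\rho\right)$. Distilled PICASSO returns an incorrect subspace with probability at most $(K-1)(1-\Delta^2)^T$. In particular, for $0<\delta<1$, its output equals $i^*$ with probability at least $1-\delta$ whenever*

$$T>\frac{2(K-1)^2}{K^2(\frac12-\rho)^2}\ln\frac K\delta, \tag{3}$$

*and this remains true with the factor $2$ removed. For fixed $\rho$, a total of $O(K\log\frac K\delta)$ comparisons therefore suffices.*

The idea is that (1) turns two binomial distributions, each summing to $1$, into binomial expansions summing to $(1-\Delta)^T$ and $(1+\Delta)^T$.

*Proof.* The scores come from disjoint batches, so they are independent binomial variables with $T$ trials each. By (2), the success probabilities for the correct subspace and for any other subspace are, respectively,

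$$p=1-\rho,\qquad q=\frac{\rho+(K-2)/2}{K-1},$$

and $p-q=\Delta>0$. Fix $j\ne i^*$. Applying (1) to each term and then dropping the restriction $a\le b$ gives

$$
\begin{aligned}
P(N_{i^*}\le N_j)
&=\sum_{0\le a\le b\le T}\binom Ta\binom Tb\,p^a q^b\,(1-p)^{T-a}(1-q)^{T-b}\\
&\le\sum_{a=0}^{T}\binom Ta q^a(1-p)^{T-a}\;\sum_{b=0}^{T}\binom Tb p^b(1-q)^{T-b}\\
&=(1-p+q)^T(1-q+p)^T=(1-\Delta^2)^T.
\end{aligned}
\tag{4}
$$

An error requires $N_{i^*}\le N_j$ for some $j\ne i^*$, so its probability is at most

$$(K-1)(1-\Delta^2)^T\le Ke^{-T\Delta^2}.$$

This is less than $\delta$ when $T>\Delta^{-2}\ln\frac K\delta$, which is (3) without the factor $2$. Since $\Delta\ge\frac12-\rho$, the least $T$ satisfying (3) has $KT=O(K\log\frac K\delta)$. ∎

## 3. COMPARISON WITH EARLIER PROOFS

All of the arguments below compute $p$ and $q$ and take a union bound. They differ in how they control the scores. Nothing in this section is needed for Theorem 2.1.

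**Proofs through Hoeffding's inequality.** Canal et al. [4] place a threshold midway between $p$ and $q$ and bound the probability that any normalized score falls on the wrong side, obtaining $Ke^{-T\Delta^2/2}$. The shortest earlier argument we know is that of Bubeck, Munos, and Stoltz [7, proof of Proposition 1]. It avoids the threshold and gives $P(N_{i^*}\le N_j)\le e^{-T\Delta^2}$, so the removal of the factor $2$ already follows from their work.

Both arguments leave the exponential estimate to Hoeffding's inequality. Its standard proof combines Markov's inequality for an exponential moment, an analytic bound on that moment, and an optimization over a free parameter. Display (4) uses none of these steps and gives a slightly stronger bound.

**The Chernoff–Bhattacharyya bound.** The closest self-contained argument gives

$$P(N_{i^*}\le N_j)\le B^{2T},\qquad B=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$

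See [8, 9] for the general method and [10, Proposition 5.1] for two binomials. One obtains this bound by minimizing $\mathbb{E}\,z^{N_j-N_{i^*}}$ over $z\ge1$. Alternatively, one bounds each term in the first line of (4) by its geometric mean with the term in which $p$ and $q$ are exchanged everywhere. Either way, a further inequality such as $B^2\le1-\Delta^2$ is needed to reach (3).

Our proof exchanges $p$ and $q$ only in the factor $p^aq^b$. This makes the square roots and the further inequality unnecessary, because the sum equals $(1-\Delta^2)^T$ exactly. The bound $B^{2T}$ is sharper in general, but the theorem does not need that precision.

**Origin of the method.** Enlarging the terms of a tail sum, extending its range, and applying the binomial theorem is the method of Chvátal [11], as presented in [12, Section 3.2]. For $q>0$, display (4) can also be read as Chernoff's bound at the generally suboptimal value $z=p/q$. What we add is this particular exchange, which leaves nothing to optimize or estimate afterward. We do not know an earlier source for it, although so short a calculation may have been noticed before.

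## 4. DISCUSSION

We have derived the Distilled PICASSO guarantee from inequality (1), the binomial theorem, a union bound, and $1-x\le e^{-x}$. Ties, the noiseless case $\rho=0$, and the case $K=2$ need no separate treatment.

Since (4) holds for all $0\le q\le p\le1$, the proof also covers models in which some incorrect subspaces are more easily confused with the correct one than others. If the scores are independent binomials with success probability $p$ for $i^*$ and $q_j<p$ for $j\ne i^*$, the error probability is at most $\sum_{j\ne i^*}\big(1-(p-q_j)^2\big)^T$. The argument relies on fixed batches of equal size, so, like the theorem of [4], it does not address the adaptive Bayesian variant of PICASSO.
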